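# A FINITE CRITERION FOR THE SOLVABILITY OF CONTINUOUS COMPLEMENTARITY PROBLEMS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The constant matrices $M$ for which the continuous complementarity problem with $f(x,t)=Mx(t)+G(x,t)$ is solvable for every bounded, completely continuous $G$ are characterized by a finite game on the complementary cones. For these matrices the problem is also solvable with every bounded linear Volterra kernel and every sufficiently small bounded kernel. When $M$ is strictly semimonotone, the criterion is necessary already for small linear kernels. When $M$ is a $P_0$-matrix, it is necessary already for linear Volterra kernels, and it holds exactly for the column sufficient Q-matrices. Applications to linear complementarity systems are given.

## 1. Introduction.

An $n\times n$ matrix $M$ is a Q-matrix if, for every $n$-vector $q$, there is a solution of

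$$x\ge 0,\qquad Mx+q\ge 0,\qquad x(Mx+q)=0. \tag{1.1}$$

Cottle and Dantzig (1968), Eaves (1971) and others found large classes of Q-matrices, among them the strictly copositive ones. Bodo and Hanson (1974) let $x$ be a bounded measurable function of time and studied

$$x(t)\ge 0,\qquad f(x,t)\ge 0,\qquad x(t)f(x,t)=0. \tag{1.2}$$

Their application to continuous linear programming leads to

$$f(x,t)=q(t)+Mx(t)+\int_0^1H(t,s)x(s)\,ds. \tag{1.3}$$

They observed that without the integral, (1.2) is just (1.1) at each instant. With the integral, their monotonicity hypothesis cannot hold (Remark 2.2). This suggests a question: *for which matrices does solvability survive the addition of memory?*

Earlier work gives sufficient conditions, mostly for differential systems. Pang and Stewart (2008) use convexity of the solution sets of the finite problem, and Chen and Xiang (2013) use a least element selection. Heemels, Schumacher and Weiland (1999) treat constant coefficients. Bielawski and Górniewicz (1989) obtain lower semicontinuous selections from isolated solutions of nonzero index. Olech (1975) and Fryszkowski and Górniewicz (2000) allow convexity at some points and continuity or lower semicontinuity at others. We know of no earlier condition on $M$ that is also necessary.

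We give such a condition, called persistence. It is necessary and sufficient, for every constant $M$, when the memory may be any bounded, completely continuous map, possibly nonlinear and non-causal. For the linear memory (1.3), sufficiency is proved for Volterra kernels and for small kernels. Necessity for linear memory is proved for strictly semimonotone matrices, using small kernels, and for $P_0$-matrices, using Volterra kernels. The last case yields a new characterization of the column sufficient Q-matrices.

Section 2 defines the problem and the criterion. Section 3 proves the general characterization. Linear memory is the subject of Section 4. Section 5 gives a topological test for persistence, an application to complementarity systems, and a symmetric $3\times3$ matrix with positive entries for which (1.2) can have no solution.

All functions of time are bounded and measurable, and relations between them hold almost everywhere. Time runs over $[0,1]$ unless stated otherwise. The Euclidean norm on $E^n$, and the induced matrix norm, are written $|\cdot|$. A kernel is Volterra if $H(t,s)=0$ for $s>t$. Standard facts about (1.1) may be found in Cottle, Pang and Stone (1992).

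## 2. The Problem with Memory.

**DEFINITION 2.1.** A *memory term* is a map $G:L_n^\infty\to L_n^\infty$ with bounded range such that $G(x_k)\to G(x)$ in $L^1_n$ whenever $x_k\to x$ weak\*. The associated problem is (1.2) with

$$f(x,t)=Mx(t)+G(x,t). \tag{2.1}$$

**REMARK 2.2.** For (1.3), monotonicity in the sense of Bodo and Hanson says that $x(t)[Mx(t)+(Hx)(t)]\ge0$ for every $x$. Suppose $|Hx|\ge c>0$ on a set of positive measure. On a small subset, replace $x$ by $-\varepsilon Hx$, where $\varepsilon|M|<1/2$. The integral changes uniformly little, and the inequality fails on that subset. Hence monotonicity forces $H=0$.

Put $A=[I,-M]$ and $z=(w,x)\in E^{2n}$, so that $Az=q$ means $w=Mx+q$. A *pattern* is a subset of $\{1,\dots,2n\}$ containing exactly one of $i$ and $n+i$ for each $i\le n$. There are $N=2^n$ patterns. For any $\sigma\subset\{1,\dots,2n\}$ define

$$\operatorname{pos}\sigma=\{Az: z\ge0,\ \operatorname{supp}z\subset\sigma\},\qquad v_\sigma(z)=\sum_{j\notin\sigma}z_j .$$

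The solutions of (1.1) correspond to the points of

$$S(q)=\{z\ge0: Az=q,\ v_\alpha(z)=0\text{ for some pattern }\alpha\}.$$

The hyperplanes spanned by columns of $A$ divide $E^n\setminus\{0\}$ into finitely many relatively open cones, which we call *cells*. The coordinate hyperplanes are among these hyperplanes, so the closures of the cells are pointed. Write $\tau<\tau'$ if $\tau\ne\tau'$ and $\tau$ lies in the closure of $\tau'$. Fix a point $r_\tau$ in each cell.

**LEMMA 2.3.**

i) Each $\operatorname{pos}\sigma$ is closed, and it either contains or misses any given cell.

ii) For each $q$ there is $c(q)>0$ such that $|Az-q|+v_\sigma(z)\ge c(q)$ whenever $z\ge0$ and $q\notin\operatorname{pos}\sigma$.

iii) A nonempty convex subset of $S(q)$ is supported in a single pattern.

**PROOF.** By Carathéodory's theorem, $\operatorname{pos}\sigma$ is a finite union of cones with independent generators. Complete such generators to a basis of columns of $A$. The coordinates of a vector in this basis have constant signs on each cell, which gives i).

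For ii), the distance from $q$ to $\operatorname{pos}\sigma$ is at most $|Az-q|+|A|v_\sigma(z)$, and there are finitely many $\sigma$.

For iii), if $w_i>0$ at one point of the set and $x_i>0$ at another, their midpoint is not in $S(q)$.

**DEFINITION 2.4.** A challenger and a solver play as follows. In round $m$ the challenger names a cell $\tau_m$, with $\tau_m>\tau_{m-1}$ if $m>1$. The solver replies with a pattern $\alpha_m$. The reply is *legal* if

$$\tau_j\subset\operatorname{pos}(\alpha_j\cap\alpha_{j+1}\cap\dots\cap\alpha_m),\qquad j=1,\dots,m. \tag{2.2}$$

The matrix $M$ is *persistent* if the solver has a strategy all of whose replies are legal.

The game has at most $n$ rounds, so persistence is a finite condition on $M$. The first round tests the Q-property, for which Naiman and Stone (1998) give another finite test. Each later round represents a perturbation of $q$ much smaller than the one before. Condition (2.2) asks the new solution to respect, approximately, all the patterns chosen earlier.

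## 3. Existence Theorems.

The main result of this section is Theorem 3.7. Its existence half, Theorem 3.3, rests on two lemmas. The first turns a strategy into a one-parameter family of selections of $S$. The second chooses the parameter so that the harmful discontinuities are met only on a null set of times. The aim of making discontinuities transversal to all trajectories is borrowed from Bressan (1988).

**LEMMA 3.1.** Let $M$ be persistent. There are a constant $C$, a Borel map $Z:(0,1)\times E^n\to E^{2n}$, and Lipschitz functions $\lambda_\tau,\mu_\tau$ on $E^n$, one pair for each cell, with the following properties.

i) $Z(\theta,q)\in S(q)$ and $|Z(\theta,q)|\le C|q|$.

ii) Suppose $\theta\lambda_\tau(q)\ne\mu_\tau(q)$ for every $\tau$ with $(\lambda_\tau(q),\mu_\tau(q))\ne(0,0)$. Then there is a pattern $\alpha$ such that $v_\alpha(Z(\theta,q'))\to0$ as $q'\to q$.

**PROOF.** By barycentric subdivision, each $q$ has a unique representation $q=\sum\lambda_\tau(q)r_\tau$ in which all $\lambda_\tau(q)\ge0$ and the cells with positive coefficient form a chain. Call this the chain of $q$. The $\lambda_\tau$ are continuous, piecewise linear and positively homogeneous. Put $\mu_\tau=\sum_{\tau'>\tau}\lambda_{\tau'}$. Whenever $r_\tau\in\operatorname{pos}\sigma$, fix $z_{\tau,\sigma}\ge0$, supported in $\sigma$, with $Az_{\tau,\sigma}=r_\tau$.

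Set $Z(\theta,0)=0$. For $q\neq0$, call $\tau$ *marked* if $\theta\lambda_\tau(q)>\mu_\tau(q)$. The marked cells $\tau_1<\dots<\tau_m$ belong to the chain of $q$, and $\tau_m$ is its top. Let $\alpha_1,\dots,\alpha_m$ be the solver's replies to them. For $\tau$ in the chain of $q$, let $j$ be least with $\tau\le\tau_j$, and put $\sigma(\tau)=\alpha_j\cap\dots\cap\alpha_m$. By (2.2) and closedness, $r_\tau\in\operatorname{pos}\sigma(\tau)$. Define

$$Z(\theta,q)=\sum_\tau\lambda_\tau(q)\,z_{\tau,\sigma(\tau)}. \tag{3.1}$$

This vector is supported in $\alpha_m$, and i) follows.

For $q=0$, ii) follows from i). Let $q\ne0$ and let $q'$ be near $q$. The chain of $q'$ contains that of $q$, so each of its cells satisfies $\tau\le\tau_m$ or $\tau>\tau_m$. If $\tau\le\tau_m$, then $(\lambda_\tau(q),\mu_\tau(q))\ne(0,0)$, so $\tau$ is marked for $q'$ exactly when it is marked for $q$. Thus the play for $q'$ begins with $\tau_1,\alpha_1,\dots,\tau_m,\alpha_m$.

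It follows that, in (3.1) for $q'$, every term with $\tau\le\tau_m$ is supported in $\alpha_m$. The coefficients of the other terms tend to zero. This proves ii) with $\alpha=\alpha_m$.

For $p=(p_0,\dots,p_r)$ write $p[\theta]=\sum p_j\theta^j$.

**LEMMA 3.2.** Let $\mathcal P$ be a countable union of compact subsets of $L^1_{r+1}$. There is a continuous $\theta:[0,1]\to(0,1)$ such that, for each $p\in\mathcal P$, we have $p(t)[\theta(t)]\ne0$ for almost every $t$ with $p(t)\ne0$.

**PROOF.** Fix a compact set $\mathcal P_0\subset L^1_{r+1}$ and $\varepsilon>0$. Let $F$ consist of those $\theta\in C[0,1]$ for which some $p\in\mathcal P_0$ satisfies $|p(t)|\ge\varepsilon$ and $p(t)[\theta(t)]=0$ on a set of measure at least $\varepsilon$. By Baire's theorem it suffices to show that $F$ is closed and has empty interior.

Let $\theta_k\in F$ converge uniformly to $\theta$, with witnesses $p^k$ and sets $E_k$. Along a subsequence, $p^k\to p\in\mathcal P_0$ almost everywhere. Then $p$ and $\limsup E_k$ witness that $\theta\in F$.

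If $F$ has an interior point $\theta_0$, then for some $\rho>0$ it contains all the functions $\theta_0(t)+\rho\sin2\pi kt$. Take witnesses $p^k$ converging along a subsequence to $p$. For $\delta>0$ define

$$g_\delta(t,y)=1_{\{|p(t)|\ge\varepsilon/2\}}\Bigl(1-\delta^{-1}\bigl|p(t)[\theta_0(t)+\rho\sin2\pi y]\bigr|\Bigr)^+ .$$

Along the subsequence, $\liminf\int_0^1 g_\delta(t,kt)\,dt\ge\varepsilon$. By the Riemann–Lebesgue lemma for periodic integrands, these integrals converge to $\int_0^1\int_0^1 g_\delta\,dy\,dt$. This double integral tends to zero with $\delta$, because a nonzero polynomial has finitely many roots. We have reached a contradiction.

**THEOREM 3.3.** If $M$ is persistent, then for every memory term the problem (1.2), (2.1) has a solution with $|x(t)|\le C|G(x,t)|$.

**PROOF.** Let $R$ bound $|G|$, and let $B$ be the ball of radius $C(R+1)$ in $L_n^\infty$. It is convex, and compact and metrizable in the weak\* topology. Hence $G(B)$ is compact in $L^1_n$. Choose $\theta(\cdot)$ by Lemma 3.2 for the pairs $(-\mu_\tau(u),\lambda_\tau(u))$, where $\tau$ is a cell and $u\in G(B)$.

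Let $Z_k(\theta,q)$ be the average of $Z(\theta,\cdot)$ over the ball of radius $1/k$ about $q$. It is continuous in $q$, and

$$Z_k\ge0,\qquad AZ_k(\theta,q)=q,\qquad |Z_k(\theta,q)|\le C(|q|+1/k).$$

The map sending $x$ to the last $n$ components of $Z_k(\theta(\cdot),G(x,\cdot))$ is a weak\* continuous map of $B$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $x_k$. Put $u_k=G(x_k)$ and $z_k=Z_k(\theta,u_k)$.

Along a subsequence, $z_k\to z=(w,x)$ weak\*, and $u_k\to u=G(x)$ in $L^1_n$ and almost everywhere. Therefore $z\ge0$, $Az=u$ and $|z|\le C|u|$.

For almost every $t$, Lemma 3.1 ii) applies at $(\theta(t),u(t))$. Thus the sets $E_\alpha=\{t:v_\alpha(z_k(t))\to0\}$ cover almost all of $[0,1]$. Weak\* convergence and bounded convergence give $\int_{E_\alpha}v_\alpha(z)\,dt=0$. Hence $z(t)\in S(u(t))$ almost everywhere, and the theorem is proved.

**COROLLARY 3.4.** Let $M$ be persistent. Then (1.2), (1.3) has a solution if $H$ is Volterra, and also if $\sup|H|<1/C$.

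**PROOF.** Let $G(x,t)$ be the radial projection of $q(t)+(Hx)(t)$ onto the ball of radius $R$. This is a memory term, and Theorem 3.3 gives a solution with $|x(t)|\le C|q(t)+(Hx)(t)|$. Gronwall's inequality, or the smallness of $H$, bounds $x$ independently of $R$. For large $R$ the projection is therefore inactive.

For the converse, the memory must enact the challenger's strategy. We build it from simple parts, which will be made linear in Section 4.

**DEFINITION 3.5.** A *test* is a real function on $L_n^\infty$ obtained from constants and functionals $x\mapsto\int hx\,dt$, with $h$ bounded, by finitely many linear combinations and positive parts. A *disturbance* of a vector $q$ is a map

$$G(x)=q+\sum_{\nu=1}^\infty y_\nu(x)\,d_\nu, \tag{3.2}$$

where the $y_\nu$ are tests with values in $[0,1]$, the $d_\nu$ lie in $L_n^\infty$, and $\sum\|d_\nu\|_\infty<\infty$.

A *gauge* $\Gamma$ assigns a positive number to each pair consisting of an index $\nu$ and a test $y$. The disturbance is $\Gamma$*-small* if $\|d_\nu\|_\infty\le\Gamma(\nu,y_\nu)$ for all $\nu$.

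Let $\ell\ge0$ be continuous on $E^{2n}_+$. We say that $q$ *forces* $(\ell,\kappa)$ if for every gauge $\Gamma$ there is a $\Gamma$-small disturbance of $q$ all of whose solutions $z=(w,x)$ satisfy $\int_0^1\ell(z(t))\,dt\ge\kappa$.

Every disturbance is a memory term. By decreasing the gauge we can always make $|G-q|$ uniformly as small as we please.

The next lemma detects the time scale on which a solution keeps a fixed pattern, and then disturbs every pattern on that scale.

**LEMMA 3.6.** Let $L,\kappa>0$. If $q$ forces $(\ell+Lv_\alpha,\kappa)$ for every pattern $\alpha$, then $q$ forces $(\ell,\kappa/(4N))$.

**PROOF.** For $k\ge1$ let $\mathcal D_k$ be the set of dyadic intervals of length $2^{-k}$. Put $z^0=(Mx+q,x)$ and

$$D_k(x)=\sum_{J\in\mathcal D_k}\min_\alpha\int_Jv_\alpha(z^0)\,dt .$$

Each $D_k$ is a test. The sequence is nonincreasing in $k$. Since dyadic averages converge in $L^1$, its limit is $\int_0^1\min_\alpha v_\alpha(z^0)\,dt$.

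Let $\eta=\kappa/(12NL)$ and $\eta_k=(2-1/k)\eta$. Define $\psi_0=0$ and

$$\psi_k=\min\Bigl\{1,\frac{(\eta_{k+1}-D_k)^+}{\eta_{k+1}-\eta_k}\Bigr\},\qquad \phi_k=\min\{1,\,2(\psi_k-\psi_{k-1})\}.$$

If $\psi_k>0$, then $\psi_{k+1}=1$. Hence the $\phi_k$ are tests with values in $[0,1]$. At each $x$ at most two of them are nonzero, and these are consecutive. If some $\psi_k(x)$ is positive, then there is a $k$ with

$$\phi_k(x)=1,\qquad D_k(x)<2\eta. \tag{3.3}$$

Assign the left half of $[0,1]$ to even $k$ and the right half to odd $k$. Cut each $J\in\mathcal D_k$ in the half assigned to $k$ into $N$ equal intervals $J_\alpha$, one for each pattern.

For each triple $(k,J,\alpha)$, take a disturbance witnessing that $q$ forces $(\ell+Lv_\alpha,\kappa)$. Transplant it to $J_\alpha$ by an affine change of time, so that its tests read only $x|_{J_\alpha}$ and its $d_\nu$ vanish off $J_\alpha$. Replace each transplanted test $y$ by $\min\{y,\phi_k\}$. Collect all the resulting terms into one disturbance $G$ of $q$.

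The numbering of the terms and the operations on the tests can be fixed before the individual disturbances are chosen. Given a gauge $\Gamma$, we may therefore choose them so that $G$ is $\Gamma$-small and $|G-q|\le\eta/n$.

Let $z$ be a solution for $G$. Then $|v_\alpha(z)-v_\alpha(z^0)|\le\eta$ for every $\alpha$, and $\min_\alpha v_\alpha(z)=0$. Hence $\lim D_k(x)\le\eta$, and (3.3) holds for some $k$.

On the half assigned to this $k$, all terms belonging to other values of $k$ vanish. So on each $J_\alpha$ the function $z$ solves the transplanted problem, and

$$\int_{J_\alpha}\bigl(\ell(z)+Lv_\alpha(z)\bigr)\,dt\ge\kappa 2^{-k}/N .$$

The integrands are nonnegative, so

$$\int_J\ell(z)\,dt+L\min_\alpha\int_Jv_\alpha(z)\,dt\ge\kappa 2^{-k}/N .$$

Summing over the intervals of that half gives $\int_0^1\ell(z)\,dt+L(D_k(x)+\eta)\ge\kappa/(2N)$. By (3.3), $\int_0^1\ell(z)\,dt\ge\kappa/(4N)$.

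**THEOREM 3.7.** The problem (1.2), (2.1) is solvable for every memory term if and only if $M$ is persistent. If $M$ is not persistent, there is a vector $q_1$ which, for every gauge $\Gamma$, has a $\Gamma$-small disturbance with no solution.

**PROOF.** By Theorem 3.3, only the last assertion remains. Since the game is finite, the challenger has a strategy that compels an illegal reply.

Consider a position $\tau_1,\alpha_1,\dots,\alpha_{m-1},\tau_m$ reached by this strategy, and any points $q_j\in\tau_j$. Put $c_j=c(q_j)$ and

$$\ell_m(z)=\sum_{j<m}\frac1{c_j}\Bigl(|Az-q_j|+\sum_{i=j}^{m-1}v_{\alpha_i}(z)\Bigr),\qquad \kappa_m=(8N)^{m-n-1}.$$

We show by downward induction on $m\le n$ that $q_m$ forces $(\ell_m,\kappa_m)$.

Let $\alpha_m=\alpha$ be any reply, and put $L=\sum_{j\le m}1/c_j$. Then

$$\ell_{m+1}(z)=\ell_m(z)+Lv_\alpha(z)+|Az-q_m|/c_m. \tag{3.4}$$

*Case I.* The reply is illegal. Then $q_j\notin\operatorname{pos}(\alpha_j\cap\dots\cap\alpha_m)$ for some $j$. By Lemma 2.3 ii), $\ell_{m+1}\ge1\ge\kappa_{m+1}$ on $E^{2n}_+$. So $q_m$ trivially forces $(\ell_{m+1},\kappa_{m+1})$.

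*Case II.* The reply is legal. The challenger then names some $\tau_{m+1}>\tau_m$. By induction, every $q_{m+1}\in\tau_{m+1}$ forces $(\ell_{m+1},\kappa_{m+1})$. The function $\ell_{m+1}$ does not depend on $q_{m+1}$, and $q_{m+1}$ may be taken arbitrarily near $q_m$. A disturbance of $q_{m+1}$ is a disturbance of $q_m$ with one additional term, whose test is the constant $1$. So again $q_m$ forces $(\ell_{m+1},\kappa_{m+1})$.

For a solution we have $Az=G(x)$. Hence the last term of (3.4) is at most $\kappa_{m+1}/2$ when the disturbance is small enough. Thus $q_m$ forces $(\ell_m+Lv_\alpha,\kappa_{m+1}/2)$ for every $\alpha$, and Lemma 3.6 completes the induction.

Finally, $\ell_1=0$ and $\kappa_1>0$. The disturbances obtained for $m=1$ can therefore have no solution. This proves the theorem.

## 4. Linear $f$.

In this section $f$ has the form (1.3). We show, for two classical families of matrices, that linear memory already detects every failure of persistence.

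Recall that $M$ is an $R_0$-matrix if $S(0)=\{0\}$. Homogeneity and compactness then give a constant $C_0$ with $|x|\le C_0|q|$ for all solutions of (1.1).

The matrix is *strictly semimonotone* if each nonzero $x\ge0$ has an index with $x_i>0$ and $(Mx)_i>0$. Every strictly copositive matrix has this property. For such a matrix, $x=0$ is the only solution of (1.1) when $q\ge0$.

**THEOREM 4.1.** Let $M$ be strictly semimonotone. Then $M$ is persistent if and only if there is $\varepsilon>0$ such that (1.2), (1.3) is solvable for all $q(\cdot)$ and all $H$ with $\sup|H|\le\varepsilon$.

**PROOF.** One direction is Corollary 3.4. Suppose $M$ is not persistent, and take $q_1$ from Theorem 3.7. We let the problem itself compute the tests, on a spare interval of time.

Put $q^*=(0,1,\dots,1)$, and let $e_1$ be the first unit vector. As $u\to0$, the solutions of (1.1) for $q^*-ue_1$ tend to the only solution for $q^*$, which is $x=0$. For small $u$ they therefore have $w_i>0$ for all $i>1$. Since $m_{11}>0$, there is $u_0>0$ such that for $|u|\le u_0$ the only solution is

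$$x=(u^+/m_{11})\,e_1. \tag{4.1}$$

We work on $[0,2]$; rescaling to $[0,1]$ doubles the kernel. The term added to $Mx(t)$ will be $q_1$ on $[0,1]$ and $q^*$ on $(1,2]$, plus a perturbation

$$p(t)+\int_0^2H(t,s)x(s)\,ds,\qquad |p|\le\varepsilon,\quad |H|\le\varepsilon. \tag{4.2}$$

If $\varepsilon\le1$ and $4\varepsilon C_0\le1$, every solution has $\|x\|_\infty\le R=2C_0(|q_1|+|q^*|+1)$. Assume also that $\varepsilon(1+2R)\le u_0$. Then (4.2) has norm at most $u_0$ along every solution.

For an affine functional $\Lambda(x)=a+\int_0^2hx\,ds$, write $\|\Lambda\|=\max\{|a|,\|h\|_\infty\}$. On an unused interval $J\subset(1,2]$, prescribe the perturbation $-\delta\Lambda(x)e_1$, where $\delta>0$ and $\delta\|\Lambda\|\le\varepsilon$. By (4.1), every solution satisfies

$$\Lambda(x)^+=\frac{m_{11}}{\delta|J|}\int_Jx_1(s)\,ds .$$

Thus, along solutions, the positive part of an affine functional is again given by an affine functional.

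Divide $(1,2]$ into intervals $J_1,J_2,\dots$. Given $\nu$ and a test $y$ of $x|_{[0,1]}$, apply this device finitely many times inside $J_\nu$. We obtain a perturbation on $J_\nu$ and an affine functional $\Lambda_{\nu,y}$ that equals $y$ along every solution. Fix one such construction for each pair $(\nu,y)$, and define

$$\Gamma(\nu,y)=\varepsilon2^{-\nu}/(1+\|\Lambda_{\nu,y}\|).$$

Take a $\Gamma$-small disturbance (3.2) of $q_1$ with no solution. On each $J_\nu$ use the construction for $(\nu,y_\nu)$. On $[0,1]$ use the perturbation $\sum_\nu\Lambda_{\nu,y_\nu}(x)d_\nu(t)$. The bounds in (4.2) hold. Any solution of this linear problem would restrict on $[0,1]$ to a solution for the disturbance, so there is none. As $\varepsilon$ can be arbitrarily small, the theorem follows.

The following lemma gives a causal obstruction. It is in the spirit of the example of Khan, Rath and Sun (1997), where an integral forces chattering in a game with a continuum of players.

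**LEMMA 4.2.** Let $x^+$ and $x^-$ solve (1.1) for $q_0$, and suppose their midpoint $\bar x$ does not. Suppose there are a vector $d$ and constants $K,u_0>0$ such that, for $0<\pm u<u_0$, every solution for $q_0+ud$ is within $K|u|$ of $x^\pm$. Then there are a continuous $q(\cdot)$ and a Volterra kernel, continuous for $s\le t$, for which (1.2), (1.3) has no solution.

**PROOF.** Let $g=x^+-x^-$, and let $P$ be the orthogonal projection onto $g^\perp$. Choose $\theta$ by Lemma 3.2 for the family of all Lipschitz maps $[0,1]\to E^{n+1}$. Define

$$a(t)=-\int_0^tg\,(x(s)-\bar x)\,ds,\qquad b(t)=\int_0^tP(x(s)-\bar x)\,ds,$$

$$u(t)=a(t)+\sum_{j=1}^n\theta(t)^jb_j(t),\qquad f(x,t)=Mx(t)+q_0+u(t)d. \tag{4.3}$$

This $f$ has the required form. Suppose $x$ is a solution.

At almost every zero of $u$ we have $(a,b)=0$, by the choice of $\theta$. A Lipschitz function has zero derivative almost everywhere on its zero set, so $x=\bar x$ at almost every zero of $u$. But $\bar x$ is not a solution for $q_0$. Hence $u\ne0$ almost everywhere.

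Since $u$ is continuous and $u(0)=0$, there is an interval $[0,t_1]$ on which $|u|<u_0$ and $K|u|<|g|/2$. Almost everywhere on it, the hypothesis gives

$$ua'<0,\qquad |b'|\le K|u|.$$

Put $\beta(t)=\max_{s\le t}|b(s)|$. Wherever $|a|>n|b|$, the function $u$ has the sign of $a$, so $|a|$ is decreasing. Hence $|a|\le n\beta$ and $|u|\le2n\beta$. Therefore $\beta(t)\le2nK\int_0^t\beta\,ds$. Gronwall's inequality gives $\beta=0$, and so $u=0$, on $[0,t_1]$. This is a contradiction.

A $P_0$*-matrix* is one whose principal minors are nonnegative. Equivalently, each $x\ne0$ has an index with $x_i\ne0$ and $x_i(Mx)_i\ge0$. A matrix is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ implies $x_i(Mx)_i=0$ for all $i$. We use two known results.

- A matrix is column sufficient if and only if $S(q)$ is convex for every $q$ (Cottle, Pang and Venkateswaran (1989)).
- A $P_0$-matrix is a Q-matrix if and only if it is an $R_0$-matrix (Aganagić and Cottle (1979)).

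A principal pivot on a nonsingular principal block exchanges the corresponding variables $w_i$ and $x_i$. It rewrites $Az=q$ as $\bar w=\bar M\bar x+\bar q$, with $\bar q$ an invertible linear function of $q$. It preserves the products $x_iw_i$ and the classes $P_0$ and $R_0$.

The next lemma is a variant of the order two test of Cottle and Guu (1992). We include a proof.

**LEMMA 4.3.** Let $M$ be a $P_0$- and $R_0$-matrix that is not column sufficient. After principal pivots and a renumbering, $\bar m_{11}=\bar m_{12}=0>\bar m_{21}$.

**PROOF.** Among all pivot transforms $\bar M$ and all vectors $\bar x$ violating column sufficiency for $\bar M$, choose a pair for which $\bar x$ has the smallest support. Put $\bar w=\bar M\bar x$. By the $P_0$ property there is an $i$ with $\bar x_i\ne0=\bar w_i$.

If $\bar m_{ii}\ne0$, a pivot on $i$ reduces the support. So $\bar m_{ii}=0$. If $\bar m_{ji}=0$ for all $j$ in the support, setting $\bar x_i=0$ reduces it. So $\bar m_{ji}\ne0$ for some $j$ in the support. If also $\bar m_{ij}\ne0$, a pivot on $\{i,j\}$ reduces the support. After renumbering, we therefore have $\bar m_{11}=\bar m_{12}=0\ne\bar m_{21}$.

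Suppose $\bar m_{21}>0$. By the $R_0$ property the first column has a negative entry, say $\bar m_{31}$. If $\bar m_{13}=0$, use the indices $1,3$. Otherwise pivot on $\{1,3\}$. The new matrix has zeros in positions $(3,3)$ and $(3,2)$, and the entry $\bar m_{21}/\bar m_{31}<0$ in position $(2,3)$. Then use the indices $3,2$.

**THEOREM 4.4.** For a $P_0$-matrix $M$ the following statements are equivalent:

i) $M$ is persistent;

ii) (1.2), (1.3) is solvable for every $q(\cdot)$ and every Volterra kernel;

iii) $M$ is a column sufficient Q-matrix.

**PROOF.** Corollary 3.4 shows that i) implies ii).

Assume iii). Each $S(r_\tau)$ is nonempty and convex, so it is supported in one pattern. Let the solver reply to $\tau$ with that pattern. Then (2.2) holds for $j=m$. If it holds for $j+1$, closedness gives a point of $S(r_{\tau_j})$ supported in $\alpha_{j+1}\cap\dots\cap\alpha_m$. This point is also supported in $\alpha_j$, so (2.2) holds for $j$. Hence iii) implies i).

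Assume ii). Taking $H=0$ shows that $M$ is a Q-matrix, and hence an $R_0$-matrix. Suppose it is not column sufficient, and use the coordinates of Lemma 4.3. We verify the hypotheses of Lemma 4.2.

Define $q_0$ by $\bar q_0=(0,\delta,1,\dots,1)$. Since $\bar m_{21}<0$, we can take $\delta>0$ so small that

$$\lambda\ge0,\quad \bar w=\bar q_0+\lambda\bar Me_1\ge0\quad\Longrightarrow\quad \bar w_l>0\ \text{ for all } l\ge3. \tag{4.4}$$

Choose $d$ with $\bar d_1>0$, lying in none of the hyperplanes that define the cells. For small $u\ne0$, the vector $q_0+ud$ lies in none of these hyperplanes. Every solution for it then has $n$ positive components, with independent columns.

Such a solution is unique. Indeed, pivot so that its positive components become the new right-hand side. A second solution would then be a nonzero vector whose sign is strictly reversed by the new matrix throughout its support, contrary to the $P_0$ property.

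For small $u$ of a fixed sign, $q_0+ud$ stays in one cell. So the solution keeps one nonsingular pattern and is affine in $u$. Let $z^\pm\in S(q_0)$ be its limits as $u\to0^\pm$, and let $\gamma$ be the pattern for $u<0$. For small $u>0$ we have $\bar q>0$. Hence $z^+$ has $\bar x=0$ and $\bar w=\bar q_0$.

Suppose the midpoint of $z^+$ and $z^-$ lies in $S(q_0)$. Then $z^-$ has $\bar x=\lambda e_1$ for some $\lambda\ge0$. By (4.4), $\gamma$ contains the variables $\bar w_3,\dots,\bar w_n$.

If $\gamma$ contains $\bar x_1$, its determinant is a multiple of $\bar m_{11}$ or of $\bar m_{11}\bar m_{22}-\bar m_{12}\bar m_{21}$, and both vanish. If $\gamma$ does not contain $\bar x_1$, the solution for $u<0$ has $\bar w_1=u\bar d_1+\bar m_{12}\bar x_2<0$. Both cases are impossible.

Thus Lemma 4.2 applies and contradicts ii). This proves the theorem.

## 5. Applications: Linear Complementarity Systems.

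We first give a test for persistence that does not require playing the game. For an $R_0$-matrix, the map $\xi\mapsto\xi^--M\xi^+$ of $E^n$ into itself is proper, and its fibres are the sets $S(q)$ under the identification $z=(\xi^-,\xi^+)$. Its degree is, up to sign, the degree of $M$.

**THEOREM 5.1.** Let $M$ be an $R_0$-matrix of nonzero degree. If every connected component of every $S(q)$ is convex, then $M$ is persistent.

**PROOF.** Each $S(q)$ is compact and has finitely many components. Call a component *essential* if its local degree is nonzero. By additivity of degree, every $S(q)$ has one. By homotopy invariance and additivity, every neighborhood of an essential component contains an essential component of $S(q')$ for all $q'$ sufficiently near $q$.

In round $m$ the solver selects a point $q_m\in\tau_m$ and an essential component $Y_m$ of $S(q_m)$, and replies with a pattern $\alpha_m$ supporting $Y_m$. The choices are made so that

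$$|Az-q_j|+\sum_{i=j}^m v_{\alpha_i}(z)<c(q_j),\qquad z\in Y_m,\quad j\le m. \tag{5.1}$$

This is automatic for $m=1$. If (5.1) holds on $Y_m$, it holds on a neighborhood of $Y_m$. Taking $q_{m+1}\in\tau_{m+1}$ near $q_m$, we can choose $Y_{m+1}$ inside that neighborhood. On $Y_{m+1}$ both $v_{\alpha_{m+1}}(z)$ and $Az-q_{m+1}$ vanish, so (5.1) persists. By Lemma 2.3, (5.1) implies (2.2).

A strictly semimonotone matrix has degree $\pm1$, since any $q>0$ has a single, nondegenerate solution. If its principal minors are also nonzero, every $S(q)$ is finite and Theorem 5.1 applies. This special case is within reach of the method of Bielawski and Górniewicz (1989).

Consider now the linear complementarity system

$$y'=F(t)y+B(t)x+r(t),\qquad y(0)=y_0,$$

$$w=Mx+D(t)y+q(t),\qquad x\ge0,\quad w\ge0,\quad xw=0, \tag{5.2}$$

with bounded measurable coefficients and a state $y$ of any finite dimension. A solution consists of a Lipschitz $y$ and a bounded measurable $x$ on $[0,1]$.

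**COROLLARY 5.2.** If $M$ is persistent, every system (5.2) has a solution. If $M$ is a $P_0$-matrix, every system (5.2) has a solution if and only if $M$ is a column sufficient Q-matrix.

**PROOF.** Variation of constants reduces (5.2) to (1.2), (1.3) with a Volterra kernel, so Corollary 3.4 applies. The counterexamples used in Theorem 4.4 are of the form (5.2): either $H=0$, or they are given by (4.3) with state $y=(a,b)$.

**EXAMPLE 5.3.** Let

$$M_1=\begin{bmatrix}1&1&2\\1&1&1\\2&1&1\end{bmatrix},\qquad M_2=\begin{bmatrix}1&1&0&0\\1&1&0&0\\0&0&1&2\\0&0&2&1\end{bmatrix}.$$

Both are symmetric and strictly copositive, and hence Q-matrices.

For $M_1$ take $q=(-1+u,\,-1,\,-1-u)$. Then

$$w_1=w_2+x_3+u,\qquad w_3=w_2+x_1-u.$$

If $u>0$, the first identity gives $x_1=0$, and the second then gives $x_2=0$. So the only solution is $(0,0,1+u)$. By symmetry, for $u<0$ the only solution is $(1-u,0,0)$. The midpoint $(\tfrac12,0,\tfrac12)$ is not a solution for $u=0$. By Lemma 4.2, some system (5.2) with matrix $M_1$ and continuous coefficients has no solution.

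For $M_2$, the first block has convex solution sets and the second has finite ones. So Theorem 5.1 applies, and every system (5.2) with matrix $M_2$ is solvable. Yet at $q=(-1,-1,-1,-1)$ the solution set consists of three disjoint segments. The perturbations in the directions $\pm(1,-1,0,0)$ select opposite ends of these segments. Thus $S$ is not convex valued at this point, and no nonempty-valued part of $S$ is lower semicontinuous there.

Two questions are not settled here. We do not know whether linear kernels detect every failure of persistence for matrices that are neither strictly semimonotone nor $P_0$. Nor do we know whether the kernels in Theorem 4.1 can always be taken to be Volterra.
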